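\documentclass[12pt, reqno]{amsart}

\usepackage{amsmath,amsfonts,amsthm,amssymb,hyperref}
\usepackage[T1]{fontenc}
\usepackage[left=1.1in, right=1.1in, top=1.1in,bottom=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\JJ}{\mathbf J}
\newcommand{\FF}{\mathcal F}

\begin{document}

\title[Concentration for mean-field equations]{Stein's method and the optimal order of concentration for mean-field equations with many-body interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how far one can improve the concentration inequality which Eichelsbacher obtained by Stein's method for the cubic mean-field Ising model. Let the field be zero, let $K\geq 0$ and $J\in\R$ be the three- and two-body couplings, and let $m_n$ be the magnetization per particle. We show that the best Gaussian tail exponent for $\sqrt n\,(m_n-\tanh(Jm_n+Km_n^2))$ which is valid for all $n$ equals, up to absolute constants, $(1+|J|)^{-1}+(J-\gamma(K))_+$, where $\gamma$ is the coexistence curve. For $J>0$ this is of order $1+J+K$, the reciprocal of the order known before.
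We then consider $\pm1$ spins with arbitrary interactions of order at most $d$. The sum over a set $S$ of the spins, each centered by its conditional mean given the others, is shown to be sub-Gaussian with variance proxy $\mathcal O(d|S|+d^2\FF)$. Here $\FF$ is the increase of the log-partition function when the couplings are replaced by their absolute values. For ferromagnets $\FF=0$, and the bound depends neither on the strength nor on the geometry of the couplings. Examples show that both terms are needed: for $2\le d\le n$ and $\FF\le F$, the largest possible variance of the sum over all $n$ spins is of exact order $\min\{n^2,dn+d^2F\}$.

\medskip\noindent {\bf Mathematics Subject Classifications (2020)}: 60E15, 60F10, 82B20.

\noindent {\bf Keywords:} concentration inequality, lower bound, Stein's method, exchangeable pairs, mean-field equation, cubic mean-field Ising model, many-body interaction, Griffiths' inequality, frustration.
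\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

Stein's method of exchangeable pairs yields concentration inequalities for spin systems at every temperature. At low temperature the magnetization need not concentrate around a single value. What does concentrate is the error with which the magnetization solves the mean-field equation. This was discovered by Chatterjee \cite{Ch07} for the Curie--Weiss model and for Ising models on graphs, and was developed further in \cite{ChD}. The constants in these inequalities deteriorate as the interaction gets stronger. We want to find out which part of this deterioration is real.

Our starting point is the cubic mean-field model. For $x\in\{-1,1\}^n$ let $m_n(x):=\frac1n\sum_{i=1}^n x_i$. Given $K\geq0$ and $J\in\R$, the model is the probability measure
\begin{equation}\label{cubic}
\PP_n(x):=\frac{1}{Z_{n,K,J}}\exp\bigl(nG(m_n(x))\bigr),\qquad G(m):=\frac K3m^3+\frac J2m^2 .
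\end{equation}
Contucci, Mingione and Osabutey \cite{CMO} found a first-order phase transition along a curve $J=\gamma(K)$ and proved limit theorems for $m_n$. An external field was added in \cite{CD}. Eichelsbacher \cite{E} applied Stein's method to \eqref{cubic}. In addition to Berry--Esseen bounds and moderate deviations he obtained in \cite[Theorem 5.1]{E}, for $J>0$, $n\ge1$ and $t\geq0$,
\begin{equation}\label{Eich}
\PP_n\biggl(\bigl|m_n-\tanh(Jm_n+Km_n^2)\bigr|\geq\frac{J+4K}{n}+\frac{t}{\sqrt n}\biggr)\leq2\exp\biggl(-\frac{t^2}{4(1+J+2K)}\biggr).
\end{equation}
We prove that the shift $(J+4K)/n$ can be dropped and that, for every $K\geq0$ and $J\in\R$, the best coefficient of $t^2$ in the exponent is, up to absolute constants,
\begin{equation}\label{kappa}
\kappa(K,J):=\frac{1}{1+|J|}+\bigl(J-\gamma(K)\bigr)_+ .
\end{equation}
For $J\geq0$ this is of order $1+J+K$. Thus strong ferromagnetic couplings do no harm in this model, and the exponent can be small only if $J$ is large and negative.

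\medskip
This suggests that the obstruction to concentration is frustration rather than the strength of the interaction. Our main results confirm this without any mean-field structure. For $A\subset\{1,\dots,n\}$ write $x_A:=\prod_{i\in A}x_i$. Let $\JJ=(J_A)_{A\ne\emptyset}$ be real numbers, and let $X$ have the Boltzmann--Gibbs distribution
\begin{equation}\label{Gibbs}
\PP(x):=\frac{1}{Z(\JJ)}\exp\Bigl(\sum_AJ_Ax_A\Bigr),\qquad x\in\{-1,1\}^n .
\end{equation}
The model has {\it order at most $d$} if $J_A=0$ for $|A|>d$, and it is a {\it ferromagnet} if all $J_A\geq0$. With $|\JJ|:=(|J_A|)_A$ we call
\begin{equation}\label{frust}
\FF:=\log Z(|\JJ|)-\log Z(\JJ)
\end{equation}
its {\it frustration}. The conditional mean of $X_i$ given the other spins is $\tanh h_i(X)$, where $h_i(x):=\sum_{A\ni i}J_Ax_{A\setminus\{i\}}$ is the local field. For a set $S$ of $s\geq1$ sites and numbers $a_i\in[-1,1]$, the error in the mean-field equations is measured by
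\begin{equation}\label{W}
W:=W(X):=\sum_{i\in S}a_i\bigl(X_i-\tanh h_i(X)\bigr).
\end{equation}
For a model of order at most $d$, the argument of \cite{Ch07} and \cite{E} gives
\begin{equation}\label{rowsum}
\PP(|W|\geq t)\leq2\exp\biggl(-\frac{t^2}{4s(1+(d-1)L)}\biggr),\qquad L:=\max_i\sum_{A\ni i,\,|A|\geq2}|J_A| .
\end{equation}
Sums of this kind are also basic in pseudolikelihood estimation. There they have been controlled under conditions on the operator norm of the interaction, see \cite{Ch07b} for pair interactions and \cite{MSB} for tensors. The central limit theorems of Deb \cite{Deb} assume bounded row sums, and so does the recent analysis of cubic ferromagnets by Mukherjee, Sen and Wu \cite[Assumption 1.2]{MSW}. We are not aware of an earlier bound for many-body ferromagnets which has the Gaussian scale $\sqrt s$ and is free of such a condition.

We show that in every model of order at most $d$, the variable $W$ is sub-Gaussian with a variance proxy of order
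$$
ds+d^2\FF .
$$
For a ferromagnet this depends on nothing but $d$ and $s$. We also construct examples which show that, for $2\le d\le s=n$, neither term can be improved by more than an absolute constant until the trivial bound $n^2$ is reached.

Two features of many-body interactions have to be overcome. First, the local fields of a ferromagnet are no longer monotone in the spins, as the function $Jm+Km^2$ shows. Second, the quantity which enters the exchangeable pair approach has no useful uniform bound. We estimate its exponential moment instead. For this we use Griffiths' inequality on a sparse random set of sites, on which the interaction is effectively a pair interaction.

\medskip
The remaining sections are arranged in the following way. Section 2 contains the plug-in theorem for exchangeable pairs which we use. Section 3 collects facts on frustration and on the phase diagram of the cubic model. The concentration inequality for general interactions is stated and proved in Section 4, and the matching examples are constructed in Section 5. In Section 6 we prove that \eqref{kappa} is the optimal order of the exponent in the cubic mean-field model.

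\bigskip

\section{Exchangeable pair approach for concentration inequalities}

Consider the measure \eqref{Gibbs}, and let $x^i$ denote $x$ with the $i$-th spin reversed. We put
\begin{equation}\label{up}
u_i(x):=x_ih_i(x)=\sum_{A\ni i}J_Ax_A,\qquad p_i(x):=\frac{\PP(x^i)}{\PP(x)+\PP(x^i)}=\frac{1}{1+e^{2u_i(x)}} .
\end{equation}
A heat-bath update of site $i$ reverses this spin with probability $p_i(x)$. Updating a uniformly chosen site of $S$ gives the exchangeable pair of \cite{Ch07} and \cite{E}. The relevant function is
\begin{equation}\label{Delta}
\Delta(x):=\sum_{i\in S}p_i(x)\,\bigl|W(x)-W(x^i)\bigr| .
\end{equation}
Theorem 1.5 in \cite{Ch07} gives $\PP(|W|\geq t)\leq2\exp(-t^2/(2\max\Delta))$, and \eqref{rowsum} follows because $\tanh$ is 1-Lipschitz.

We need a version in which $\max\Delta$ is replaced by an exponential moment. Results of this type go back to Chatterjee's thesis \cite{Ch05}, see also \cite[Section 5]{MJCFT}. The entropy step in the proof is the one used in \cite{BLM}. We include the short argument for completeness.

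\begin{theorem}\label{plugin}
Let $W$ and $\Delta$ be given by \eqref{W} and \eqref{Delta}. Assume that $b,v>0$ satisfy $\log\E e^{\Delta(X)/b}\leq v/b$. Then $\E W=0$ and
$$
\log\E e^{\lambda W}\leq\lambda^2\max\bigl\{v,\sqrt{8b}\,s\bigr\}\qquad\text{for all }\lambda\in\R .
$$
\end{theorem}

\begin{proof}
We have $x_i-\tanh h_i(x)=2x_ip_i(x)$, and $\PP(x)p_i(x)$ is invariant under $x\mapsto x^i$. Hence for every function $\varphi$
$$
\E\bigl[(X_i-\tanh h_i(X))\varphi(X)\bigr]=\E\bigl[p_i(X)X_i\bigl(\varphi(X)-\varphi(X^i)\bigr)\bigr].
$$
In particular $\E W=0$, so that $\psi(\lambda):=\log\E e^{\lambda W}$ and $\psi'(\lambda)$ are nonnegative for $\lambda\geq0$. Take $\varphi=e^{\lambda W}$ with $\lambda\ge0$. The inequality $|e^y-e^z|\leq\frac12|y-z|(e^y+e^z)$ and the same invariance give
$$
\psi'(\lambda)\leq\lambda\,\E[\rho\,\Delta(X)],\qquad \rho:=e^{\lambda W-\psi(\lambda)} .
$$
By Jensen's inequality for the probability measure with density $\rho$,
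$$
\E\bigl[\rho\,(\Delta(X)/b-\log\rho)\bigr]\leq\log\E e^{\Delta(X)/b}\le v/b .
$$
Since $\E[\rho\log\rho]=\lambda\psi'(\lambda)-\psi(\lambda)\leq\lambda\psi'(\lambda)$, we arrive at $\psi'(\lambda)\leq\lambda v+b\lambda^2\psi'(\lambda)$. For $0\le\lambda\leq(2b)^{-1/2}$ this yields $\psi'(\lambda)\leq2\lambda v$ and $\psi(\lambda)\leq\lambda^2v$. For larger $\lambda$ we use $|W|\leq2s$, which gives $\psi(\lambda)\leq2s\lambda\leq\sqrt{8b}\,s\lambda^2$. Negative $\lambda$ are covered by changing the signs of the $a_i$.
\end{proof}

\bigskip

\section{Some facts on frustration and on the cubic mean-field model}

\subsection{Frustration}
The following lemma is a form of Griffiths' first inequality, see \cite{Gr}, and \cite{KS} for many-body interactions.

\begin{lemma}\label{Griffiths}
For any numbers $w_A\in[0,2]$ we have
\begin{equation}\label{GKS}
\E\exp\Bigl(-\sum_Aw_AJ_AX_A\Bigr)\leq e^{\FF}.
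\end{equation}
Moreover
\begin{equation}\label{Fbound}
0\leq\FF\leq2\sum_{A:\,J_A<0}|J_A| .
\end{equation}
\end{lemma}

\begin{proof}
The sum of any product of spins over $\{-1,1\}^n$ is $0$ or $2^n$. Hence $Z$ is a power series in the couplings with nonnegative coefficients. Therefore $Z(\JJ')\leq Z(|\JJ|)$ whenever $|J_A'|\leq|J_A|$ for all $A$. The choice $J_A'=(1-w_A)J_A$ gives \eqref{GKS}, and $\JJ'=\JJ$ gives $\FF\geq0$. The upper bound follows from $\sum_A|J_A|x_A\leq\sum_AJ_Ax_A+2\sum_{J_A<0}|J_A|$.
\end{proof}

\subsection{The cubic model}
For $m\in[-1,1]$ let
$$
I(m):=\frac{1+m}{2}\log(1+m)+\frac{1-m}{2}\log(1-m)=\sum_{k\geq1}\frac{m^{2k}}{2k(2k-1)} .
$$
This is the Legendre transform of $\log\cosh$, and $m^2/2\leq I(m)\leq m^2\log2$. By Cram\'er's theorem and Varadhan's lemma, see \cite[Theorem 3.1]{E}, the sequence $(m_n)_n$ satisfies under $\PP_n$ the large deviation principle on $[-1,1]$ with speed $n$ and rate function
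\begin{equation}\label{rate}
I_{K,J}(m)=I(m)-G(m)+p^*,\qquad p^*:=\max_{[-1,1]}(G-I)\geq0 .
\end{equation}
For $K\geq0$ we put
\begin{equation}\label{gamma}
\gamma(K):=\inf_{0<m\leq1}\Bigl\{\frac{2I(m)}{m^2}-\frac{2Km}{3}\Bigr\}.
\end{equation}
For $m>0$, the difference $G(m)-I(m)$ is $m^2/2$ times the difference between $J$ and the expression in braces. Moreover $G(-m)\leq G(m)$. Hence $p^*>0$ if and only if $J>\gamma(K)$. So for $K>0$ the function $\gamma$ is the coexistence curve of \cite[Proposition 2.2 and Corollary 3.1]{CMO}, and $\gamma(0)=1$. It is convenient to compare $\kappa=\kappa(K,J)$ from \eqref{kappa} with the explicit quantities
\begin{equation}\label{omegadelta}
\omega:=\frac1{1+|J|},\qquad\delta:=G(1)-I(1)=\frac K3+\frac J2-\log2 .
\end{equation}

\begin{lemma}\label{compare}
For all $K\geq0$ and $J\in\R$ we have
$$
\omega+\delta_+\leq\omega+p^*\leq\kappa\leq9(\omega+\delta_+).
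$$
If $J\geq0$, then $\kappa\geq3/10$, and $\kappa/(1+J+K)$ lies between two positive absolute constants.
\end{lemma}

\begin{proof}
The first two inequalities follow from $\delta_+\leq p^*\leq\frac12(J-\gamma(K))_+$. Using $I(m)/m^2\geq1/2$ and $I(m)/m^2\geq I(m)$ in \eqref{gamma} we find
$$
\gamma(K)\geq1-\frac{2K}3\qquad\text{and}\qquad\gamma(K)\geq-2\log\cosh\frac K3 .
$$
The second bound gives $(J-\gamma(K))_+\leq2\delta_++2e^{-2K/3}$. If $J\leq\gamma(K)$, then $\kappa=\omega$. If $\gamma(K)<J<0$, the first bound gives $2K/3\geq1+|J|$, hence $e^{-2K/3}\leq\omega$. If $J\geq0$, then $\omega+\delta_+\geq3/10$, because $\omega\geq1/3$ for $J\leq2$ and $\delta\geq1-\log2$ for $J\geq2$. Then $2e^{-2K/3}\leq7(\omega+\delta_+)$. This proves the third inequality in all cases. The last assertion now follows from $\omega+\delta_+\leq1+J+K\leq1+3\log2+3\delta_+$, valid for $J\geq0$.
\end{proof}

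\bigskip

\section{Concentration inequality for models with many-body interactions}

\begin{theorem}[Concentration without a bound on the couplings]\label{main}
Consider the measure \eqref{Gibbs} with frustration $\FF$. Let $S$ be a set of $s\geq1$ sites, and let $d\geq1$ be such that $|A\cap S|\leq d$ whenever $J_A\neq0$. Let $W$ be given by \eqref{W} with $a_i\in[-1,1]$. Then $\E W=0$ and
\begin{equation}\label{mgf}
\log\E e^{\lambda W}\leq800\,\lambda^2\,(ds+d^2\FF)\qquad\text{for all }\lambda\in\R .
\end{equation}
Consequently $\operatorname{Var}(W)\leq1600\,(ds+d^2\FF)$, and for $t\geq0$
$$
\PP(|W|\geq t)\leq2\exp\biggl(-\frac{t^2}{3200\,(ds+d^2\FF)}\biggr).
$$
In particular, every ferromagnet of order at most $d$ satisfies
$$
\PP(|W|\geq t\sqrt s)\leq2\exp\Bigl(-\frac{t^2}{3200\,d}\Bigr).
$$
\end{theorem}

\begin{remark}
Large row sums do not force the spins of a many-body ferromagnet to freeze. Take spins $x_1,\dots,x_s$, one further spin $x_{ij}$ for each pair $i<j$, and the exponent $s^{-1/2}\sum_{i<j}x_ix_jx_{ij}$ in \eqref{Gibbs}. The products $X_iX_jX_{ij}$ are independent with mean $\tanh s^{-1/2}$. So the local fields on $S=\{1,\dots,s\}$ are of order one, whereas $L$ is of order $\sqrt s$. The bound \eqref{rowsum} controls $W$ on the scale $s^{3/4}$. Theorem \ref{main} gives the scale $s^{1/2}$, and it continues to do so after any ferromagnetic terms of order at most three have been added.
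\end{remark}

\begin{remark}
The constants have not been optimized, and \eqref{rowsum} is numerically better for moderate $L$. Also, $\FF$ is a global quantity which can be much larger than $s$. For spin glasses our theorem therefore does not replace the results of \cite{Ch07b} and \cite{MSB}.
\end{remark}

\begin{remark}
For ferromagnets of order at most $d$, arbitrary real weights $a_1,\dots,a_n$ can be admitted at the cost of a logarithm. By H\"older's inequality, the smallest $\tau\ge0$ with $\log\E e^{\lambda W}\leq\tau^2\lambda^2$ for all $\lambda$ is subadditive in $W$. Number the sites so that $|a_1|\geq\dots\geq|a_n|$, and decompose $W$ along the sets $\{1,\dots,k\}$. Then \eqref{mgf} gives
$$
\tau\leq\sqrt{800d}\,\sum_{k=1}^n|a_k|\bigl(\sqrt k-\sqrt{k-1}\bigr)\leq\Bigl(800\,d\log(en)\sum_{k=1}^na_k^2\Bigr)^{1/2}.
$$
We do not know whether this logarithm is necessary.
\end{remark}

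\medskip
In the rest of this section $i$ and $j$ range over $S$, and sums over $A$ are restricted to sets with $J_A\neq0$. For $i\neq j$ let
$$
c_{ij}(x):=\sum_{A\ni i,j}J_Ax_A,\qquad\text{so that}\qquad u_j(x^i)=u_j(x)-2c_{ij}(x).
$$
With $\ell(y):=\min\{y^2,|y|\}$ we define
\begin{equation}\label{Q}
Q(x):=\max_{\xi\in[-1,1]^S}\ \sum_i\Bigl(\Bigl|\sum_{j\neq i}\xi_jc_{ij}(x)\Bigr|+\sum_{j\neq i}\ell(c_{ij}(x))-72\,d\,u_i(x)\Bigr)_+ .
\end{equation}
The next lemma is the central step. It says that, on average over $S$, reversing a spin has a large effect on the others only if $u_i$ is large. By \eqref{up}, such a spin is very unlikely to be reversed.

\begin{lemma}\label{key}
Under the assumptions of Theorem \ref{main},
$$
\log\E\exp\Bigl(\frac{Q(X)}{384\,d^2}\Bigr)\leq\FF+\frac{s\log6}{4d}.
$$
\end{lemma}

A union bound over all sign vectors on $S$ would produce a term of order $s$ on the right-hand side, and a variance proxy $d^2s$. We gain the factor $1/d$ by taking the union bound only on random subsets of density $1/(4d)$. Random subsets are a familiar device in decoupling \cite{BT} and in the estimation of cut norms \cite{AFKK}. Here they are combined with a reweighting of the sets $A$ which keeps all coefficients within the range allowed in Lemma \ref{Griffiths}.

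\begin{proof}[Proof of Lemma \ref{key}]
The sum in \eqref{Q} is convex in $\xi$, so the maximum is attained in $\{-1,1\}^S$. Hence $Q$ is the maximum, over $\beta\in\{-1,0,1\}^S$ and $\xi\in\{-1,1\}^S$, of
$$
Q_{\beta,\xi}:=\sum_i\sum_{j\neq i}\bigl(\beta_i\xi_jc_{ij}+|\beta_i|\,\ell(c_{ij})\bigr)-72\,d\sum_i|\beta_i|\,u_i .
$$

\noindent{\it Step 1: Sampling.} Let $\varepsilon:=1/(4d)$. Independently of $X$ and of the other sites, each site of $S$ is put into $T$ with probability $\varepsilon$, into $T'$ with probability $\varepsilon$, and into neither set otherwise. We write $\mathbf E$ for the expectation with respect to the disjoint random sets $T$ and $T'$. For $i\in T$ and $j\in T'$ let
$$
\widehat u_i(x):=\sum_{A:\,A\cap T=\{i\}}\frac{J_Ax_A}{\pi_A},\qquad
\widehat c_{ij}(x):=\sum_{A:\,A\cap T=\{i\},\,A\cap T'=\{j\}}\frac{J_Ax_A}{\pi_A'},
$$
where $\pi_A:=(1-\varepsilon)^{|A\cap S|-1}$ and $\pi_A':=(1-2\varepsilon)^{|A\cap S|-2}$. For $A\ni i$, the number $\pi_A$ is the probability that $A$ appears in the first sum, given $i\in T$. For $A\ni i,j$, the number $\pi_A'$ is the probability that $A$ appears in the second sum, given $i\in T$ and $j\in T'$. Thus for every $x$
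\begin{equation}\label{unbiased}
\mathbf E(\widehat u_i\mid i\in T)=u_i,\qquad\mathbf E(\widehat c_{ij}\mid i\in T,\,j\in T')=c_{ij}.
\end{equation}
Since $|A\cap S|\leq d$, Bernoulli's inequality shows that the denominators which occur satisfy
\begin{equation}\label{pi}
\tfrac34\leq\pi_A\leq1,\qquad\tfrac12\leq\pi_A'\leq1 .
\end{equation}
We define $\widehat Q:=\max_{\beta,\xi}\widehat Q_{\beta,\xi}$, where
$$
\widehat Q_{\beta,\xi}:=\sum_{i\in T}\sum_{j\in T'}\Bigl(\frac{\beta_i\xi_j}{24}\,\widehat c_{ij}+|\beta_i|\log\cosh\frac{\widehat c_{ij}}3\Bigr)-\frac34\sum_{i\in T}|\beta_i|\,\widehat u_i .
$$

\noindent{\it Step 2: Griffiths' inequality.} Fix $T,T',\beta,\xi$ and signs $\eta\in\{-1,1\}^{T\times T'}$. Collecting the coefficient of each $J_Ax_A$ we can write
$$
\sum_{i\in T}\sum_{j\in T'}\Bigl(\frac{\beta_i\xi_j}{24}+\frac{|\beta_i|\eta_{ij}}3\Bigr)\widehat c_{ij}(x)-\frac34\sum_{i\in T}|\beta_i|\,\widehat u_i(x)=-\sum_Aw_AJ_Ax_A ,
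$$
with numbers $w_A$ which do not depend on $x$. We have $w_A=0$ unless $A\cap T=\{i\}$ for some $i$ with $\beta_i\neq0$. In that case $A$ appears in exactly one $\widehat u_i$ and in at most one $\widehat c_{ij}$. By \eqref{pi},
$$
\Bigl|w_A-\frac3{4\pi_A}\Bigr|\leq2\Bigl(\frac1{24}+\frac13\Bigr)=\frac34\qquad\text{and}\qquad\frac34\leq\frac{3}{4\pi_A}\leq1 .
$$
So all $w_A$ belong to $[0,2]$, and \eqref{GKS} applies. The average of $\exp(-\sum_Aw_AJ_Ax_A)$ over all $\eta$ equals $\exp\widehat Q_{\beta,\xi}(x)$. Hence $\E\exp\widehat Q_{\beta,\xi}(X)\leq e^{\FF}$. Now $\widehat Q_{\beta,\xi}$ involves only the values of $\beta$ on $T$ and of $\xi$ on $T'$. Therefore, for every realization of $T$ and $T'$,
\begin{equation}\label{union}
\log\E\exp\widehat Q(X)\leq\FF+|T|\log3+|T'|\log2 .
\end{equation}

\noindent{\it Step 3: Averaging over the sample.} We have $\log\cosh(y/3)\geq\ell(y)/24$. For $|y|\leq1$ this follows from $\log\cosh z\geq z^2/2-z^4/12$, and for $|y|\geq1$ it then follows by convexity. Fix $x$, $\beta$ and $\xi$. By \eqref{unbiased} and Jensen's inequality for $\log\cosh$,
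$$
\mathbf E\,\widehat Q_{\beta,\xi}\geq\varepsilon^2\sum_i\sum_{j\neq i}\Bigl(\frac{\beta_i\xi_j}{24}\,c_{ij}+|\beta_i|\log\cosh\frac{c_{ij}}3\Bigr)-\frac{3\varepsilon}4\sum_i|\beta_i|\,u_i\geq\frac{\varepsilon^2}{24}\,Q_{\beta,\xi},
$$
where we used $3\varepsilon/4=72d\,\varepsilon^2/24$. Maximizing over $\beta$ and $\xi$ we get $Q(x)/(384d^2)\leq\mathbf E\,\widehat Q(x)$ for every $x$. The map $Y\mapsto\log\E e^Y$ is increasing and, by H\"older's inequality, convex. With \eqref{union} it follows that
$$
\log\E\exp\Bigl(\frac{Q(X)}{384\,d^2}\Bigr)\leq\mathbf E\log\E\exp\widehat Q(X)\leq\FF+\varepsilon s\log6 .
$$
This is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $W(x)=\sum_ja_jx_j(1-\tanh u_j(x))$, and $h_i$ does not depend on $x_i$. Hence
$$
W(x)-W(x^i)=2a_ix_i+\sum_{j\neq i}a_jx_j\bigl(\tanh(u_j-2c_{ij})-\tanh u_j\bigr).
$$
From $0\leq\tanh'\leq1$ and $|\tanh''|\leq1$ we get, for all real $u$ and $y$,
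$$
\bigl|\tanh(u-2y)-\tanh u+2y\tanh'(u)\bigr|\leq2\,\ell(y).
$$
Put $\xi_j:=a_jx_j\tanh'(u_j)\in[-1,1]$. This vector depends on $x$ but not on $i$, and
$$
|W(x)-W(x^i)|\leq2+2\Bigl|\sum_{j\neq i}\xi_jc_{ij}\Bigr|+2\sum_{j\neq i}\ell(c_{ij}).
$$
We multiply by $p_i\in[0,1]$ and sum over $i$. By \eqref{up} we have $p_iu_i\leq\sup_{u\ge0}ue^{-2u}=1/(2e)$. With \eqref{Q} we obtain
$$
\Delta\leq2s+2Q+144\,d\sum_ip_iu_i\leq29\,ds+2Q .
$$
By Lemma \ref{key}, the assumption of Theorem \ref{plugin} holds with
$$
b=768\,d^2,\qquad v=(29+192\log6)\,ds+768\,d^2\FF .
$$
Both $v$ and $\sqrt{8b}\,s$ are at most $800(ds+d^2\FF)$, which proves \eqref{mgf}. The variance bound follows by letting $\lambda\to0$, and the tail bound follows from Markov's inequality.
\end{proof}

\bigskip

\section{Lower bounds for models with many-body interactions}

In this section $S=\{1,\dots,n\}$ and all $a_i=1$, so that $W=\sum_{i=1}^n(X_i-\tanh h_i(X))$.

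\begin{theorem}[The largest possible variance]\label{lower}
Let $2\leq d\leq n$ be integers and let $F\geq0$. Let $\mathcal V(n,d,F)$ be the supremum of $\operatorname{Var}(W)$ over all models \eqref{Gibbs} on $n$ spins with order at most $d$ and frustration $\FF\leq F$. Then
$$
\frac{1}{40000}\min\{n^2,\,dn+d^2F\}\leq\mathcal V(n,d,F)\leq1600\min\{n^2,\,dn+d^2F\}.
$$
Moreover there is a ferromagnet on $n$ spins of order at most $d$ with $\operatorname{Var}(W)\geq dn/600$.
\end{theorem}

\begin{remark}
If $\PP(|W|\geq t)\leq2e^{-t^2/v}$ for all $t\geq0$, then $\operatorname{Var}(W)\leq2v$. Hence the same examples show that, as a function of $n$, $d$ and an upper bound $F$ on the frustration, the exponent in Theorem \ref{main} is optimal up to an absolute constant whenever $dn+d^2F\leq n^2$.
\end{remark}

\medskip
The examples come from one construction, in which every spin of a small model is replaced by the product of the spins in a block. Let $\theta:=\frac12\log3$, so that $\tanh\theta=\frac12$ and $\tanh2\theta=\frac45$. Consider a {\it base model} of the form \eqref{Gibbs} with spins $y_1,\dots,y_q$ and couplings $(J_A)$, and put $U_g(y):=\sum_{A\ni g}J_Ay_A$. Take disjoint blocks $\Lambda_1,\dots,\Lambda_q\subset\{1,\dots,n\}$ of size $k\geq3$. In each block we call two sites {\it neutral} and the other $k-2$ sites {\it biased}. Let $y_g(x):=x_{\Lambda_g}$. The {\it $k$-lift} of the base model is the measure on $\{-1,1\}^n$ proportional to
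$$
\exp\Bigl(\sum_AJ_A\prod_{g\in A}y_g(x)+\theta\sum_{i\text{ biased}}x_i\Bigr).
$$
Sites outside the blocks carry independent symmetric spins.

\begin{lemma}\label{lift}
In the $k$-lift, $Y:=(y_g(X))_{g\le q}$ is distributed according to the base model, and
$$
\E(W\mid Y)=(k-2)\sum_{g=1}^qf(U_g(Y)),
$$
where $f(u):=\frac12-\frac34\tanh(\theta+u)-\frac14\tanh(\theta-u)$. In particular $f(\theta)=-\frac1{10}$ and $f(-\theta)=\frac3{10}$.
\end{lemma}

\begin{proof}
In each block replace one of the two neutral spins by $y_g$. This is a bijective change of variables, after which the measure factorizes. So $Y$ has the law of the base model and is independent of the remaining spins. Either neutral spin can be the one which is replaced. Hence every single spin $X_i$ is independent of $Y$. Its mean is $\frac12$ if $i$ is biased and $0$ otherwise.

For a neutral $i\in\Lambda_g$ the local field is $X_iU_g(Y)$, and $X_i(1-\tanh U_g(Y))$ has conditional mean $0$. Sites outside the blocks contribute $0$ as well. For a biased $i\in\Lambda_g$ the local field is $\theta+X_iU_g(Y)$, and the conditional mean of $X_i-\tanh h_i(X)$ is $f(U_g(Y))$.
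\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The upper bound follows from Theorem \ref{main} and $|W|\leq2n$. For the lower bound recall that $\E W=0$, so that $\operatorname{Var}(W)\geq\E[\E(W\mid Y)^2]$ in every lift.

\smallskip\noindent{\it A ferromagnetic example.} If $d=2$, independent symmetric spins give $\operatorname{Var}(W)=n$. If $d\geq3$, take $q=\lfloor n/d\rfloor$ and the $d$-lift of the base model with exponent $\theta\sum_gy_g$. This is a ferromagnet of order $d$. The variables $U_g(Y)=\theta Y_g$ are independent and equal to $\theta$ with probability $\frac34$. By Lemma \ref{lift},
\begin{equation}\label{ex1}
\operatorname{Var}(W)\geq\frac3{100}(d-2)^2q\geq\frac{3}{100}\cdot\frac{d^2}9\cdot\frac n{2d}=\frac{dn}{600}.
\end{equation}

\smallskip\noindent{\it A frustrated example.} Let $q$ be even with $2\leq q\leq n/d$, and take the base model with exponent $-\theta\sum_{g<g'}y_gy_{g'}$. By \eqref{Fbound}, this model and its lifts have frustration at most $\theta q(q-1)\leq q^2$. With $\Sigma:=\sum_gY_g$ we have $U_g(Y)=\theta(1-Y_g\Sigma)$, and $\PP(\Sigma=2l)$ is proportional to $\binom q{q/2+l}3^{-l^2}$. Therefore
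$$
\PP(\Sigma=0)\geq\Bigl(\sum_{l\in\mathbb Z}3^{-l^2}\Bigr)^{-1}\geq\frac12,\qquad\PP(\Sigma=2)=\frac{q}{3(q+2)}\,\PP(\Sigma=0)\geq\frac1{12}.
$$
If $d\geq6$, we use the $k$-lift with $k=\lfloor d/2\rfloor$. Its order is $2k\leq d$, and $k-2\geq d/7$. On $\{\Sigma=0\}$ all $U_g(Y)$ equal $\theta$, so that $\E(W\mid Y)=-(k-2)q/10$ there. If $2\leq d\leq5$, we use the base model itself, together with $n-q$ independent symmetric spins. On $\{\Sigma=2\}$ we then have
$$
\E(W\mid Y)=\Bigl(\frac q2+1\Bigr)(1+\tanh\theta)-\Bigl(\frac q2-1\Bigr)(1-\tanh3\theta)\geq\frac q2 .
$$
The resulting lower bounds for the variance are $(k-2)^2q^2/200$ and $q^2/48$, respectively. In both cases
\begin{equation}\label{ex2}
\operatorname{Var}(W)\geq\frac{d^2q^2}{9800}.
\end{equation}

\smallskip\noindent{\it Conclusion.} Let $r:=\min\{n/d,\sqrt F\}$. Then $\min\{n^2,dn+d^2F\}\leq dn+d^2r^2$. If $r<2$, this is at most $5dn$, and \eqref{ex1} suffices. If $r\geq2$, let $q$ be the largest even integer not exceeding $r$. Then $q^2\leq F$, $q\le n/d$ and $q\geq r/2$. By \eqref{ex1} and \eqref{ex2},
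$$
dn+d^2r^2\leq(600+4\cdot9800)\,\mathcal V(n,d,F),
$$
and the theorem is proved.
\end{proof}

\bigskip

\section{Optimal concentration for the magnetization in the cubic mean-field model}

We return to the measure \eqref{cubic} and write
$$
R(m):=m-\tanh(Jm+Km^2)=m-\tanh G'(m).
$$
Theorem \ref{lower} concerns the worst case within a class of models. For the cubic mean-field model we find the correct order at each single point $(K,J)$.

\begin{theorem}[The optimal order of the exponent]\label{cubicthm}
Let $\kappa(K,J)$ be given by \eqref{kappa} and \eqref{gamma}. There is an absolute constant $c>0$ such that the following holds for all $K\geq0$ and $J\in\R$.

{\bf (1).} For all $n\geq1$ and $t\geq0$,
$$
\PP_n\Bigl(|R(m_n)|\geq\frac t{\sqrt n}\Bigr)\leq2\exp\bigl(-c\,\kappa(K,J)\,t^2\bigr).
$$

{\bf (2).} Conversely,
$$
\liminf_{n\to\infty}\frac1n\log\PP_n\Bigl(|R(m_n)|>\frac1{30}\Bigr)\geq-4\,\kappa(K,J).
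$$
\end{theorem}

\begin{remark}
Taking $t$ close to $\sqrt n/30$, we see that the inequality in {\bf (1)} fails at every point $(K,J)$ if $c$ is replaced by a number larger than $3600$. It still fails if one allows a shift of order $1/n$, as in \eqref{Eich}, and a subexponential prefactor.
\end{remark}

\begin{remark}
By Lemma \ref{compare}, for $J>0$ the exponent in \eqref{Eich} can be improved by a factor of order $(1+J+K)^2$, and by no more. The couplings in {\bf (1)} may depend on $n$ in any way. For large $K$ the optimal exponent changes quickly near the first-order transition. It is of order $1/K$ at $J=\gamma(K)$, of order $1$ at $J=\gamma(K)+1$, and of order $K$ at $J=0$.
\end{remark}

\medskip
The gain at strong coupling comes from the following estimate for a single deep well.

\begin{lemma}\label{well}
Let $b\geq10$, and let $V\in C^2([-1,1])$ satisfy $V'\geq b$ and $|V''|\leq60b$ on $[\frac34,1]$. Let $\QQ$ be the probability measure on $\{-1,1\}^n$ proportional to $\exp(nV(m_n(x)))$. Then for $0\leq z\leq2$
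$$
\QQ\Bigl(m_n\geq\frac34,\ |m_n-\tanh V'(m_n)|\geq z\Bigr)\leq4\exp\Bigl(-\frac{bnz^2}{32}\Bigr).
$$
\end{lemma}

\begin{proof}
Let $\widetilde V$ agree with $V$ on $[\frac34,1]$ and with the tangent line of $V$ at $\frac34$ on $(-\infty,\frac34]$. Then $\widetilde V'\geq b$ everywhere, and $\widetilde V'$ is $60b$-Lipschitz. Let $\widetilde\QQ$ and $\widetilde\E$ refer to the model with $\widetilde V$ in place of $V$. For $m<\frac34$ we have $\widetilde V(m)\leq V(1)-b/4\leq V(1)-\log2$. So the configurations with $m_n<\frac34$ contribute at most $e^{nV(1)}$ to the new partition function, which is therefore at most twice the old one. Hence $\QQ\leq2\widetilde\QQ$ on subsets of $\{m_n\geq\frac34\}$.

Let $N:=n(1-m_n)/2$ be the number of negative spins. For $0\leq k\leq n$ let $g_k$ be the average of $\widetilde V'$ over $[1-2(k+1)/n,\,1-2k/n]$, and let $\nu(k):=(n-k)e^{-2g_k}$. Then $\nu(n)=0$ and $(k+1)\widetilde\QQ(N=k+1)=\nu(k)\widetilde\QQ(N=k)$. For $M:=N-\nu(N)$ and every function $\varphi$ this gives the Stein identity
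\begin{equation}\label{Poisson}
\widetilde\E[M\varphi(N)]=\widetilde\E\bigl[\nu(N)\bigl(\varphi(N+1)-\varphi(N)\bigr)\bigr].
\end{equation}
We have $g_k\geq b$ and $|g_{k+1}-g_k|\leq120b/n$. Thus
$$
0\leq\nu(k)\leq ne^{-2b},\qquad|\nu(k+1)-\nu(k)|\leq(1+240b)e^{-2b}\leq1 .
$$
So $M$ changes by at most $2$ when $N$ is increased by one. For $|\lambda|\leq b/2$, we get from \eqref{Poisson}
$$
\bigl|\widetilde\E[Me^{\lambda M}]\bigr|\leq ne^{-2b}(e^{2|\lambda|}-1)\,\widetilde\E e^{\lambda M}\leq2|\lambda|\,ne^{-b}\,\widetilde\E e^{\lambda M}.
$$
Integrating, $\log\widetilde\E e^{\lambda M}\leq\lambda^2ne^{-b}\leq\lambda^2n/(2b)$. Markov's inequality with $\lambda=\pm bz/4$ yields
\begin{equation}\label{Mtail}
\widetilde\QQ\bigl(|M|\geq nz/4\bigr)\leq2\exp(-bnz^2/32).
\end{equation}

On $\{m_n\geq\frac34\}$ put $\rho:=e^{-2V'(m_n)}$. There $|g_N-V'(m_n)|\leq60b/n$, and so
$$
n\,|m_n-\tanh V'(m_n)|=\frac2{1+\rho}\,\bigl|N-(n-N)\rho\bigr|\leq2|M|+240\,be^{-2b}.
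$$
We may assume $bnz^2\geq1$, since otherwise the claim is trivial. Then $nz\geq b^{-1/2}\geq480\,be^{-2b}$. Hence $|M|\geq nz/4$ on the event in the lemma, and \eqref{Mtail} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubicthm}]
Proof of part {\bf (1):}

\noindent
Let $B:=K+|J|$, and recall $\omega$ and $\delta$ from \eqref{omegadelta}. We call $\alpha\geq0$ {\it admissible} if $\PP_n(|R(m_n)|\geq z)\leq2e^{-\alpha nz^2}$ for all $n\geq1$ and $z\geq0$. Since $|R|\leq2$, only $z\leq2$ has to be considered. By Lemma \ref{compare} it is enough to show that an absolute multiple of $\max\{\omega,\delta_+\}$ is admissible.

\smallskip\noindent{\it Step 1: $c_1/(1+B)$ is admissible, where $c_1:=1/115200$.}
Expanding $nG(m_n(x))$, we see that $\PP_n$ has the form \eqref{Gibbs} with order at most $3$ and
$$
J_{\{i\}}=\frac{K(3n-2)}{3n^2},\qquad J_{\{i,j\}}=\frac Jn,\qquad J_{\{i,j,k\}}=\frac{2K}{n^2}.
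$$
By \eqref{Fbound} we have $\FF\leq n|J|$. The local fields are $h_i=G'(m_n-x_i/n)+K/(3n^2)$, compare \cite[Lemma 4.4]{E}. Thus $W=\sum_{i=1}^n(X_i-\tanh h_i(X))$ satisfies $|W-nR(m_n)|\leq3B$. If $nz^2\geq12(1+B)$, then $nz\geq6B$, and Theorem \ref{main} gives
$$
\PP_n(|R(m_n)|\geq z)\leq\PP_n(|W|\geq nz/2)\leq2\exp\Bigl(-\frac{c_1nz^2}{1+B}\Bigr).
$$
If $nz^2<12(1+B)$, the right-hand side exceeds $1$.

\smallskip\noindent{\it Step 2: If $B\geq300$ and $\delta>0$, then $\delta/2500$ is admissible.}
Put $b:=B/30$, so that $|G''|\leq2B=60b$ on $[-1,1]$. From $\delta>0$ we get $J>-2K/3$. On $[\frac34,1]$ we therefore have $G'\geq\frac34(J+\frac34K)$. If $J\geq0$, this is at least $9B/16$. If $J<0$, then $B\leq5K/3$, and it is at least $K/16\geq3B/80$. In both cases $G'\geq b$ on $[\frac34,1]$, so Lemma \ref{well} applies to $V=G$.

If $J\geq2K$, the lemma also applies to $V(m)=G(-m)$, because $V'(m)=Jm-Km^2\geq3J/8\geq B/4$ on $[\frac34,1]$. After reversing all spins, this controls the event $\{m_n\leq-\frac34\}$. Let $D:=(-\frac34,\frac34)$ if $J\geq2K$, and $D:=[-1,\frac34)$ otherwise. We obtain
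\begin{equation}\label{split}
\PP_n(|R(m_n)|\geq z)\leq8\exp\Bigl(-\frac{Bnz^2}{960}\Bigr)+\PP_n(m_n\in D).
\end{equation}
Since $Z_{n,K,J}\geq e^{nG(1)}$, we have
$$
\PP_n(m_n\in D)\leq\exp\Bigl(-n\bigl(G(1)-\log2-\sup_DG\bigr)\Bigr).
$$
If $J\leq-K/2$, then $G(m)=m^2(J/2+Km/3)\leq0$ on $D$, and the last bound is at most $e^{-n\delta}$. If $-K/2<J<2K$, then $B\leq3K$, and for $m\in D$
\begin{align*}
G(1)-G(m)&=(1-m)\Bigl(\frac K3(1+m+m^2)+\frac J2(1+m)\Bigr)\\
&\geq\frac K{48}(1+m+4m^2)\geq\frac K{52}\geq\frac B{156}.
\end{align*}
If $J\geq2K$, then $G(1)-G(m)\geq7J/32\geq B/156$ on $D$. Now $B\geq300$ and $\delta\leq B/2$ imply $B/156-\log2\geq B/312\geq\delta/156$. So in all three cases $\PP_n(m_n\in D)\leq e^{-n\delta/156}$. For $z\leq2$, it follows from \eqref{split} that
$$
\PP_n(|R(m_n)|\geq z)\leq9\exp(-\delta nz^2/624).
$$
A probability does not exceed its fourth root, and $9^{1/4}<2$. This proves Step 2.

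\smallskip\noindent{\it Step 3.}
If $B<300$, then $\max\{\omega,\delta_+\}\leq150$, and Step 1 suffices. Let $B\geq300$. By Step 2, $\delta_+/2500$ is admissible. If $K\leq2|J|$, then by Step 1 $c_1\omega/3$ is admissible as well. If $K>2|J|$, then $K>200$ and $\delta\geq K/12-\log2\geq1\geq\omega$, so that $\max\{\omega,\delta_+\}=\delta_+$. Part {\bf (1)} is proved.

\medskip\noindent
Proof of part {\bf (2):}

\noindent
The set $\{m\in[-1,1]:|R(m)|>1/30\}$ is relatively open. By the large deviation principle with rate function \eqref{rate}, it is enough to find a point $m$ in this set with $I_{K,J}(m)\leq4\kappa$.

Let $J\leq0$, and let $y\in(0,1]$ solve $(1+|J|)y+Ky^2=1$. Then $y\leq\omega$ and
$$
|R(-y)|=y+\tanh(1-y)\geq\tanh1 .
$$
By $I(y)\leq y^2$ and Lemma \ref{compare},
$$
I_{K,J}(-y)\leq y^2+|J|y^2+Ky^3+p^*=y+p^*\leq\omega+p^*\leq\kappa .
$$

Let $J>0$. If $J+K\leq2$, we take $m=1$, where $R(1)\geq1-\tanh2>1/30$. If $J+K>2$, we take $m=\frac34$, where $R(\frac34)\leq\frac34-\tanh\frac98<-1/30$. In both cases $G(m)\geq0$. Since $\kappa\geq3/10$ and $p^*\leq\kappa$ by Lemma \ref{compare}, we get $I_{K,J}(m)\leq\log2+p^*\leq4\kappa$.
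\end{proof}

\bigskip

\end{document}
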